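# TEST CONSTRUCTION ON ROOTED TREES HAS INTERMEDIATE COMPLEXITY UNDER THE EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

Given a rooted tree with positive node weights $r$ and $s$, a rooted subtree $I$ of prescribed cardinality that maximizes $r(I)/s(I)$ can be found in polynomial time. The construction of reliable tests calls for the objective $r(I)^2/s(I)$ instead. We show that, under the Exponential Time Hypothesis, maximizing this objective exactly is neither polynomial nor NP-hard. The same holds for every fixed rational exponent greater than 1. For input length $L$, the problem is solvable in time $L^{O(\log L)}$, while the hypothesis excludes time $L^{o(\log\log\log L)}$, even if only the root has more than one son. Unconditionally, the construction also disproves the polynomial form of the $\tau$-conjecture for Newton polygons.

*Subject classifications:* Analysis of algorithms: computational complexity. Networks/graphs: tree algorithms. Programming: parametric and fractional programming.

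---

Suppose that a test of $k$ items is to be assembled from a pool. Item $v$ has parameters $\sigma_v,\rho_v>0$, and we put $r(v)=\sigma_v\rho_v$ and $s(v)=\sigma_v^2$. In the model described by Faigle and Kern (1994), the most reliable test is a set $I$ of $k$ items that maximizes $r(I)^2/s(I)$, where $r(I)$ and $s(I)$ denote sums over $I$. Suppose further that some items are follow-up questions, which can be used only together with the item they refer to. The pool then has the structure of a rooted tree. Can a best test still be found efficiently?

Both ingredients of this question occur in the paper of Faigle and Kern, but they are not combined there. The test problem is posed for unordered items, and rooted trees are treated for the average weight $r(I)/s(I)$, for which a polynomial algorithm is given.

To cover both objectives, fix a rational number $\gamma>0$. An *ideal* of a rooted tree or forest is a set of nodes that contains all ancestors of its members. A *$k$-ideal* is an ideal with $k$ nodes. We study the problem

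$$\max\ \frac{r(I)^\gamma}{s(I)}\quad\text{such that } I \text{ is a } k\text{-ideal of the rooted tree } T, \tag{$*$}$$

where $r$ and $s$ are positive rational weights given in binary. We write $n$ for the number of nodes and $L$ for the input length.

For $\gamma\ge1$ the objective is a quasiconvex function of the point $(r(I),s(I))$. Its maximum is therefore attained at a vertex of the polygon

$$Q_k(T)=\operatorname{conv}\{(r(I),s(I)) : I \text{ a } k\text{-ideal of } T\}.$$

This makes the problem easy as soon as either constraint is removed. For unordered items, each vertex consists of the first $k$ items in one of the $O(n^2)$ orderings by a linear combination of $r$ and $s$ (cf. Hassin and Tamir 1989). Without the cardinality constraint, Carlson and Eppstein (2006) list all parametric optima on a tree in time $O(n\log n)$.

With both constraints present, the situation changes. The *Exponential Time Hypothesis* (ETH) of Impagliazzo and Paturi (2001) asserts that, for some $c_0>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{c_0\nu})$. We prove in Sections 1 and 2 that, for $\gamma>1$, ETH rules out solving $(*)$ exactly in time $L^{o(\log\log\log L)}$. This holds already on *spiders*, that is, trees consisting of paths (the *legs*) attached to the root. Section 3 gives a quasi-polynomial algorithm, so under ETH the problem is not NP-hard either. For $\gamma<1$, in contrast, it is NP-hard.

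The closest earlier work concerns paths in acyclic networks. There the corresponding polygon has at most $n^{O(\log n)}$ vertices (Gusfield 1980). Carstensen showed that this order is attained (see Mulmuley and Shah 2001), and Nikolova et al. (2006) used the upper bound for quasiconvex maximization. Our algorithm follows the same route.

The path constructions, however, pass information from one layer to the next, whereas the legs of a spider interact only through one sum, which is at most $n$. A spider thus resembles a knapsack problem with sizes written in unary. The exponential lower bound of Carstensen (1983) for parametric knapsack problems (see also Nemesch et al. 2025) uses large sizes and does not apply. Our main task is to make one small linear constraint serve for many rounds of consistency checks.

## 1. A SQUARING CONSTRUCTION

Consider finitely many finite sets, called *menus*, whose members are *options*. A *selection* picks one option from each menu. A function of the selection is *additive* if it is given as a sum of *contributions*, one for each menu, each depending only on the option picked from that menu.

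A *choice system* consists of menus and three additive functions $w,A,B$ with integer contributions. A selection is *balanced* if $w=0$. We shall construct systems in which $B\ge A^2$ for all balanced selections, and in which equality encodes the solutions of a Boolean formula.

Two of our devices are borrowed. Multiplying numbers through the values of polynomials goes back to Toom (1963). Its use by parties who each know only a few values is familiar from Ben-Or, Goldwasser and Wigderson (1988). Combining a single concave square with weights of very different magnitudes is in the spirit of Pardalos and Vavasis (1991).

Let $J\ge2$ be an integer, and put

$$p_j=J\,2^{j-1}\quad(1\le j\le J),\qquad \Omega=\{0,1\}^{p_J},\qquad t=|\Omega|=2^{J2^{J-1}}.$$

We also read the words in $\Omega$ as the integers $0,\dots,t-1$.

Given a triple $C\in\Omega^3$, cut each of its three words into $2^{J-j}$ consecutive *pieces* of length $p_j$. Let $S_j(C)$ be the set of words in $\Omega$ that begin with one of these pieces.

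**Lemma 1.** *The sets $S_j(C)$ have the following properties.*

(a) *$S_1(C)\supseteq\dots\supseteq S_J(C)$, and $S_J(C)$ contains the three words of $C$.*

(b) *$\sum_j|S_j(C)|\le3t$.*

(c) *For each $j<J$ there is a bijection $\pi_j:\Omega^2\to\Omega^2$ such that, for all $C$, $x$ and $y$,*
$$x\in S_{j+1}(C)\ \Longrightarrow\ \pi_j(x,y)\in S_j(C)\times S_j(C).$$

**Proof.** Both halves of a piece of length $p_{j+1}$ are pieces of length $p_j$, and the pieces of length $p_J$ are the words of $C$. This gives (a).

Since $p_j\ge J$, we have $|S_j(C)|\le 3\cdot2^{J-j}\,t\,2^{-p_j}\le3t\,2^{-j}$. This gives (b).

For (c), write $x=x'x''x'''$ and $y=y'y''$, where $x'$, $x''$ and $y'$ have length $p_j$. Let $\pi_j$ exchange $x''$ and $y'$:
$$\pi_j(x,y)=(x'y'x''',\ x''y'').$$
This map is its own inverse. If $x\in S_{j+1}(C)$, then $x'x''$ is a piece of length $p_{j+1}$. Hence $x'$ and $x''$ are pieces of length $p_j$. ∎

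In the next statement and its proof, the constants in $O(\cdot)$ are absolute. The point is that the number of variables exceeds the logarithm of the size of the system by a factor of order $J$.

**Proposition 1.** *Let $d\ge t^2$ be an integer. Let $\varphi$ be a 3-CNF formula without repeated clauses over $Jt^2d/2$ variables, not all of which need occur. In time $2^{O(t^2d)}$ one can construct a choice system with the following properties.*

(a) *There are $m=t^3$ menus. Each has at most $2^{8t^2d}$ options, and all contributions to $w$ have absolute value at most $2^{8t^2d}$.*

(b) *Every balanced selection satisfies $B\ge A^2$.*

(c) *The balanced selections with $B=A^2$ correspond bijectively to the satisfying assignments of $\varphi$, and their values of $A$ are pairwise distinct.*

**Proof.** *Blocks.* Divide the variables into $N=Jt$ blocks of $td/2$ variables each. Label the blocks by the pairs $(j,x)$ with $1\le j\le J$ and $x\in\Omega$, and call $j$ the *stage* of the block. We also number the blocks $1,\dots,N$ in order of nondecreasing stage, and write $i=(j,x)$.

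Identify the truth assignments of a block with the members of the set $\mathcal F$ of polynomials of degree less than $t/2$ with coefficients in $\{0,\dots,2^d-1\}$. The map $u(f)=f(2^d)$ is injective on $\mathcal F$. Since $d\ge t^2$, we have $0\le f(z)<2^{2d}$ for all $f\in\mathcal F$ and $z\in\Omega$.

A product of two members of $\mathcal F$ has degree less than $t$. Lagrange interpolation therefore gives

$$u(f)\,u(\tilde f)=\sum_{z\in\Omega}\lambda_z\,f(z)\tilde f(z)\qquad(f,\tilde f\in\mathcal F), \tag{1}$$

where

$$\lambda_z=\prod_{y\in\Omega\setminus\{z\}}\frac{2^d-y}{z-y}=\pm\binom{2^d}{z}\binom{2^d-z-1}{t-1-z}$$

is an integer of absolute value at most $2^{td}$.

*Menus.* There is one menu for each $C\in\Omega^3$. A *cell* is a pair $(i,z)$ consisting of a block and a word $z\in\Omega$. For $i=(j,x)$, let

$$\mathcal M_i=\{C: x\in S_j(C)\},\qquad \mathcal M_{iz}=\{C: z\in S_j(C)\}.$$

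Denote the sizes of these sets by $\mu_i$ and $\mu_{iz}$. An option of menu $C$ is an arbitrary choice of

- a polynomial $f_i^C\in\mathcal F$ for every block $i$ with $C\in\mathcal M_i$, and
- an integer $g_{iz}^C\in[0,2^{2d})$ for every cell $(i,z)$ with $C\in\mathcal M_{iz}$.

One may regard $f_i^C$ as the menu's claim about the polynomial of block $i$, and $g^C_{iz}$ as its claim about the value of that polynomial at $z$. By Lemma 1(b), an option is described by at most $3t\cdot td/2+3t\cdot t\cdot2d\le8t^2d$ bits. By Lemma 1(a),

$$\mathcal M_{iz}\subseteq\mathcal M_{hz}\qquad\text{whenever } h<i. \tag{2}$$

Given a selection, call block $i$ *unanimous* if all $f_i^C$ are equal to one polynomial $f_i$. Call it *settled* if, in addition, $g_{iz}^C=f_i(z)$ for all $z$ and all $C\in\mathcal M_{iz}$. The selections in which every block is settled correspond bijectively to the truth assignments.

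*The balance condition.* Let $i=(j,x)$ and $z\in\Omega$. The menu $(x,z,z)$ belongs to both $\mathcal M_i$ and $\mathcal M_{iz}$. Put $e_{iz}=f_i^{(x,z,z)}(z)$ and define

$$F_{iz}=\sum_{C\in\mathcal M_i}f_i^C(z)-\mu_ie_{iz},\qquad G_{iz}=\sum_{C\in\mathcal M_{iz}}g_{iz}^C-\mu_{iz}e_{iz}.$$

These functions are additive. We say that the menus in $\mathcal M_i$ are *involved* in $F_{iz}$, and those in $\mathcal M_{iz}$ in $G_{iz}$. All other menus contribute zero. Both functions vanish if block $i$ is settled.

We cannot afford to require that each of these $2Jt^2$ functions be zero. Instead we add them up in groups of $J$. Consider sequences of cells $((j,x_j),z_j)$, $j=1,\dots,J$. Such a sequence is

- an *$F$-thread* if $(x_j,z_j)=\pi_j(x_{j+1},z_{j+1})$ for all $j<J$;
- a *$G$-thread* if $(x_j,z_j)=\pi_j(z_{j+1},x_{j+1})$ for all $j<J$.

As the $\pi_j$ are bijections, there are $t^2$ threads of each kind, and every cell lies on exactly one of each kind. The *terms* of an $F$-thread are the functions $F_{iz}$ of its cells. Those of a $G$-thread are the functions $G_{iz}$ of its cells.

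Number the threads $0,\dots,2t^2-1$, let $w_\alpha$ be the sum of the terms of thread $\alpha$, and set

$$w=\sum_\alpha 2^{4d\alpha}\,w_\alpha .$$

Each $w_\alpha$, and each contribution to it, has absolute value at most $Jm2^{2d}\le2^{3d}$. This proves (a). It also shows that a selection is balanced if and only if every $w_\alpha$ is zero, since otherwise the first nonzero $w_\alpha$ would have to be divisible by $2^{4d}$. In particular, a selection in which all blocks are settled is balanced.

An error in one term can now be offset by later terms of the same thread. The following claim says that every menu able to offset it has enough information to be charged for doing so.

**Claim 1.** *Let $(i,z)$ be a cell of a thread. If $C$ is involved in a term of that thread of a later stage, then $C\in\mathcal M_i\cap\mathcal M_{iz}$.*

Let $j'$ be the later stage. Then $x_{j'}\in S_{j'}(C)$ in the case of an $F$-thread, and $z_{j'}\in S_{j'}(C)$ in the case of a $G$-thread. In both cases Lemma 1(c) gives $x_{j'-1},z_{j'-1}\in S_{j'-1}(C)$. Repeating this step, we obtain $x_j,z_j\in S_j(C)$ for every $j<j'$. This proves Claim 1.

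*Additive substitutes for products.* Let $\hat F^C_{iz}$ be the total contribution of $C$ to those terms of the $F$-thread through $(i,z)$ whose stage is later than that of $i$. Define $\hat G^C_{iz}$ in the same way from the $G$-thread. By Claim 1, both are zero unless $C\in\mathcal M_i\cap\mathcal M_{iz}$. For $C\in\mathcal M_{iz}$, put

$$y_{iz}^C=\frac{g_{iz}^C+\hat G_{iz}^C}{\mu_{iz}}-\frac{\hat F_{iz}^C}{\mu_i}.$$

This number depends only on the option picked from $C$. Hence the following functions are additive:

$$U_i=\frac1{\mu_i}\sum_{C\in\mathcal M_i}u(f_i^C),\qquad V_i=\frac1{\mu_i}\sum_{C\in\mathcal M_i}u(f_i^C)^2,$$

$$P_{hi}=\sum_{z\in\Omega}\lambda_z\sum_{C\in\mathcal M_{iz}}g_{hz}^C\,y_{iz}^C\qquad(h<i),$$

$$W_i=\sum_{z\in\Omega}\Big(\sum_{C\in\mathcal M_{iz}}(g_{iz}^C)^2-\mu_{iz}e_{iz}^2+2\sum_{C\in\mathcal M_i}\hat G_{iz}^C\,f_i^C(z)\Big).$$

The entries $g^C_{hz}$ used in $P_{hi}$ exist by (2).

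**Claim 2.** *Consider a balanced selection in which the blocks $1,\dots,i-1$ are settled.*

(i) *$P_{hi}=U_hU_i$ for all $h<i$.*

(ii) *$V_i-U_i^2$ is zero if block $i$ is unanimous, and at least $1/m^2$ otherwise.*

(iii) *If block $i$ is unanimous, then $W_i$ is zero if the block is settled, and at least 1 otherwise.*

On each of the two threads through $(i,z)$, the terms of earlier stages vanish and the sum of all terms is zero. Therefore

$$F_{iz}=-\sum_C\hat F^C_{iz},\qquad G_{iz}=-\sum_C\hat G^C_{iz}. \tag{3}$$

By Claim 1, these sums may be restricted to $\mathcal M_{iz}$ or to $\mathcal M_i$. It follows that

$$\sum_{C\in\mathcal M_{iz}}y_{iz}^C=\frac{\sum_{C\in\mathcal M_{iz}}g_{iz}^C-G_{iz}}{\mu_{iz}}+\frac{F_{iz}}{\mu_i}=e_{iz}+\frac{F_{iz}}{\mu_i}=\frac1{\mu_i}\sum_{C\in\mathcal M_i}f_i^C(z).$$

Block $h$ is settled, so $g^C_{hz}=f_h(z)$ and $U_h=u(f_h)$. With (1) we obtain

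$$P_{hi}=\frac1{\mu_i}\sum_{C\in\mathcal M_i}\sum_z\lambda_zf_h(z)f_i^C(z)=\frac1{\mu_i}\sum_{C\in\mathcal M_i}u(f_h)\,u(f_i^C)=U_hU_i,$$

which is (i).

The variance $V_i-U_i^2$ equals $\mu_i^{-2}$ times the sum of $(u(f_i^C)-u(f_i^{C'}))^2$ over the unordered pairs in $\mathcal M_i$. Since $u$ is injective and integer valued, (ii) follows.

If block $i$ is unanimous, then $f_i^C(z)=e_{iz}=f_i(z)$ for all $C\in\mathcal M_i$. By (3), the summand of $W_i$ belonging to $z$ equals

$$\sum_{C\in\mathcal M_{iz}}(g^C_{iz})^2-\mu_{iz}f_i(z)^2-2f_i(z)G_{iz}=\sum_{C\in\mathcal M_{iz}}\big(g_{iz}^C-f_i(z)\big)^2 .$$

This gives (iii) and proves Claim 2.

*The clauses.* For each clause, choose blocks $(j,x)$, $(j',x')$ and $(j'',x'')$, not necessarily distinct, that contain its variables. The menu $(x,x',x'')$ specifies a polynomial for each of them, and we evaluate the clause on these polynomials. Let $Z$ be the number of clauses found false in this way. Then $Z$ is additive. If all blocks are settled, $Z$ counts the clauses violated by the corresponding assignment.

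*The weights.* Choose an integer $H=2^{O(td)}$ such that every selection satisfies

$$Z+\sum_i\Big(|U_i|+|V_i-U_i^2|+|W_i|+2\sum_{h<i}|P_{hi}-U_hU_i|\Big)\le H.$$

This is possible by the bounds on $f(z)$, $\lambda_z$ and the contributions to the threads, and because the number of clauses is at most cubic in the number of variables. Put $K=2m^2\,m!\,H$ and

$$\varepsilon_1=1,\qquad \eta_i=\varepsilon_i^2/K,\qquad \varepsilon_{i+1}=\eta_i/K\qquad(1\le i\le N).$$

Define the additive functions

$$A=\sum_i\varepsilon_iU_i,\qquad B=\sum_i\Big(2\varepsilon_i\sum_{h<i}\varepsilon_hP_{hi}+\varepsilon_i^2V_i+\eta_iW_i\Big)+\varepsilon_{N+1}Z.$$

Then

$$B-A^2=\sum_i\Big(2\varepsilon_i\sum_{h<i}\varepsilon_h(P_{hi}-U_hU_i)+\varepsilon_i^2(V_i-U_i^2)+\eta_iW_i\Big)+\varepsilon_{N+1}Z. \tag{4}$$

Take a balanced selection, and suppose first that some block is not settled. Let $i$ be the first such block. By Claim 2, the summands of (4) with index less than $i$ vanish, and so does the first part of summand $i$. If block $i$ is not unanimous, then

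$$B-A^2\ge\varepsilon_i^2/m^2-\eta_iH>0 .$$

If it is unanimous, then

$$B-A^2\ge\eta_i-\varepsilon_{i+1}H>0 .$$

If, on the other hand, all blocks are settled, (4) reduces to $B-A^2=\varepsilon_{N+1}Z$. This is nonnegative, and it is zero exactly for the satisfying assignments. When two assignments first differ in block $i$, their values of $A$ differ by at least $\varepsilon_i-2H\varepsilon_{i+1}>0$. Thus (b) and (c) hold.

It remains to make the contributions integral. Those to $U_i$, $V_i$, $P_{hi}$, $W_i$ and $Z$ are multiples of $1/m!$, and $\varepsilon_i=K^{2-2^i}$. So it suffices to multiply $A$ by $K/\varepsilon_{N+1}$ and $B$ by the square of this number, which preserves (b) and (c). The resulting integers have $O(2^N\log K)$ bits. Since $N\le t^2$ and $\log K=O(t^2d)$, all contributions can be tabulated in time $2^{O(t^2d)}$. ∎

## 2. HARDNESS ON ROOTED TREES

We now turn the menus into legs and the balance condition into a cardinality constraint.

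**Lemma 2.** *Let $J$, $t$, $d$ and $\varphi$ be as in Proposition 1. In time $2^{O(t^2d)}$ one can construct a spider $T$ with $t^3+1$ legs, weights $a,b:T\to\mathbb Z$ and an integer $k$ such that every $k$-ideal satisfies $b(I)\ge a(I)^2$. The number of distinct points $(a(I),b(I))$ for which equality holds is the number of satisfying assignments of $\varphi$.*

**Proof.** Write $w(o)$, $A(o)$ and $B(o)$ for the contributions of option $o$. Let $R=2^{8t^2d}$ and $M=mR+1$. Give the options of each menu distinct indices $\iota(o)\in\{1,\dots,R\}$, and define

$$\operatorname{len}(o)=M\,(w(o)+R)+\iota(o).$$

Within a menu, these are distinct integers between 1 and $(2M+1)R$.

Let $A^*$ be the sum, over the menus, of the largest $|A(o)|$. Define $B^*$ likewise, and put $\Gamma=1+B^*+(A^*)^2$.

The root receives the weights $(a,b)=(0,m\Gamma)$. For each menu, attach a leg with $(2M+1)R$ nodes. We define its weights by prescribing the totals of its initial segments. The segment of length $\operatorname{len}(o)$ has total $(A(o),B(o)-\Gamma)$, and all other initial segments have total $(0,0)$. Finally, attach a spare leg with $mR$ nodes of weight $(0,0)$, and let

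$$k=1+mMR+mR.$$

Let $I$ be a $k$-ideal. If $I$ meets the leg of some menu in a segment that belongs to no option, then

$$b(I)\ge\Gamma-B^*>(A^*)^2\ge a(I)^2.$$

Otherwise $I$ defines a selection with $(A,B)=(a(I),b(I))$. If $I$ has $k_0$ nodes on the spare leg, the equation $|I|=k$ reads

$$Mw=mR-\sum\iota(o)-k_0 .$$

The right side has absolute value at most $mR<M$. So the selection is balanced.

Conversely, every balanced selection arises from a $k$-ideal by taking $k_0=mR-\sum\iota(o)$. The lemma now follows from Proposition 1. ∎

We use the following decision version of $(*)$. Any other positive rational threshold can be absorbed into $s$.

**Instance:** *A rooted tree $T$, positive rational weights $r,s$ and an integer $k\ge1$.*

**Question:** *Is there a $k$-ideal $I$ with $r(I)^\gamma\ge s(I)$?*

Call this problem SUBTREE($\gamma$). For fixed rational $\gamma$ it belongs to NP.

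**Theorem 1.** *Let $\gamma>1$ be a fixed rational number, and assume ETH.*

(a) *SUBTREE($\gamma$) cannot be solved in time $L^{o(\log\log\log L)}$.*

(b) *There is a constant $c>0$ such that, for every sufficiently large fixed $\ell$, SUBTREE($\gamma$) on trees with at most $\ell$ leaves cannot be solved in time $O(L^{c\log\log\ell})$.*

*Both statements remain true when the trees are required to be spiders.*

**Proof.** We first convert the weights of Lemma 2. Put $\kappa=\gamma(\gamma-1)/2>0$. By Taylor's theorem, there is a constant $c_\gamma$ with

$$|(1+x)^\gamma-1-\gamma x-\kappa x^2|\le c_\gamma|x|^3\qquad\text{for } |x|\le1/2.$$

Let $Y=n+\sum_v(|a(v)|+|b(v)|)$ and $\delta=1/(c_1Y^3)$, where $c_1>4c_\gamma/\kappa$ is a large integer depending only on $\gamma$. Define

$$r(v)=\frac1k+\delta\,a(v),\qquad s(v)=\frac{1-\kappa\delta^2/2}{k}+\gamma\delta\,a(v)+\kappa\delta^2\,b(v). \tag{5}$$

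Since $\delta Y\le1/(c_1k)$, these weights are positive when $c_1$ is large enough. For each $k$-ideal,

$$r(I)^\gamma-s(I)=\kappa\delta^2\Big(a(I)^2-b(I)+\tfrac12\Big)+E,\qquad |E|\le c_\gamma\delta^3Y^3<\kappa\delta^2/4 .$$

The number $a(I)^2-b(I)$ is a nonpositive integer. Hence $r(I)^\gamma\ge s(I)$ if and only if $b(I)=a(I)^2$. The instance therefore has a positive answer if and only if $\varphi$ is satisfiable.

Now let $\varphi$ have $\nu$ variables, and let $J\ge2$ be any integer for which $t^5\le\nu$. Put $d=\lceil2\nu/(Jt^2)\rceil$ and add unused variables to bring their number to $Jt^2d/2$. Then $d\ge t^2$ and $t^2d\le3\nu/J$. Consequently, there is a constant $c_2$, independent of $J$, such that the construction time and the length $L$ of the instance are at most

$$2^{c_2\nu/J}. \tag{6}$$

For (a), choose $J$ as large as possible. Since $\log_2t=J2^{J-1}$, this gives $J=(1-o(1))\log_2\log_2\nu$. By (6), an algorithm with running time $L^{o(\log\log\log L)}$ would decide $\varphi$ in time $2^{o(\nu)}$, contrary to ETH.

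For (b), let $J$ be the largest integer with $t^3+1\le\ell$. For large $\ell$ we have $J\ge\frac12\log_2\log_2\ell$. By (6), an algorithm with exponent $c\log_2\log_2\ell\ge1$ would decide all formulas with $\nu\ge t^5$ in time $O(2^{2cc_2\nu})$. This contradicts ETH if $2cc_2\le c_0$. ∎

The construction also has a geometric consequence, which needs no complexity assumption.

**Corollary 1.** *There is a constant $c>0$ with the following property. For each $J\ge2$ there are spiders $T$ with $t^3+1$ legs and arbitrarily many nodes $n$, together with positive weights and a number $k$, such that $Q_k(T)$ has at least $n^{cJ}$ vertices. If the number of legs may grow, then $n^{\Omega(\log\log\log n)}$ vertices occur for infinitely many $n$.*

**Proof.** Apply Lemma 2 to the formula with no clauses. All points $(a(I),b(I))$ lie on or above the parabola $b=a^2$, and $2^{Jt^2d/2}$ of them lie on it. By strict convexity, the latter are vertices of the convex hull. Equations (5), say with $\gamma=2$, map this hull onto $Q_k(T)$ by an invertible affine map.

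Since $n=2^{O(t^2d)}$, the first assertion follows by letting $d$ grow. For the second, take $d=t^2$, so that $\log\log\log n=O(J)$. ∎

Koiran et al. (2015) consider polynomials

$$\sum_{i=1}^{n_1}\prod_{j=1}^{n_2}f_{ij}(X,Y)$$

with complex coefficients, where each $f_{ij}$ has at most $n_3$ monomials. Their *$\tau$-conjecture for Newton polygons* states that the convex hull of the exponent vectors of such a polynomial has a number of edges bounded by a polynomial in $n_1n_2n_3$.

**Corollary 2.** *The $\tau$-conjecture for Newton polygons is false. Moreover, there is no bound of the form $g(n_2)\,(n_1n_3)^{O(1)}$ for any function $g$.*

**Proof.** Take the spider and the weights $a,b$ from the previous proof, and let $v_0$ be the root. All nonempty ideals have cardinality between 1 and $n$. Averaging over the $n$th roots of unity therefore gives

$$\sum_{|I|=k}X^{a(I)}Y^{b(I)}=\sum_{\omega^n=1}\frac{\omega^{1-k}}{n}\,X^{a(v_0)}Y^{b(v_0)}\prod_{\text{legs}}\ \sum_{D}\omega^{|D|}X^{a(D)}Y^{b(D)},$$

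where $D$ runs over the initial segments of the leg, including the empty one.

Absorb the leading monomial into the factor of one leg. Then clear negative exponents by multiplying the factor of each leg by a fixed monomial. We obtain an expression with $n_1=n_3=n$ and $n_2=t^3+1$. Its Newton polygon is a translate of the convex hull of the points $(a(I),b(I))$, and so has at least $n^{cJ}$ edges. Here $J$ is arbitrary, and $n$ tends to infinity while $n_2$ remains fixed. ∎

Koiran et al. show that much weaker bounds would already imply lower bounds for the permanent. Corollary 2 does not exclude these weaker bounds.

## 3. A QUASI-POLYNOMIAL ALGORITHM

The upper bound adapts Gusfield's halving argument from paths to trees. We define $Q_k$ for rooted forests as for trees, with $Q_0=\{(0,0)\}$. Recall that the number of vertices of a Minkowski sum of two convex polygons is at most the sum of their numbers of vertices.

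**Lemma 3.** *If a rooted forest has at most $n$ nodes and at most $\ell\ge1$ leaves, then each of its polygons $Q_k$ has at most $\ell\,(n+1)^{2\log_2\ell}$ vertices.*

**Proof.** Fix $n$, and let $\beta(\ell)$ be the largest possible number of vertices. A path has at most one $k$-ideal, so $\beta(1)=1$.

For $\ell\ge2$, draw the forest in the plane, and let $P$ be the path from a root to a median leaf. The nodes to the left of $P$ form a forest with at most $\lfloor\ell/2\rfloor$ leaves, and so do those to the right.

An ideal meets $P$ in one of at most $n+1$ initial segments. Once this segment is fixed, the rest of the ideal is the union of two arbitrary ideals, one in a fixed union of components of the left forest and one in a fixed union of components of the right forest. There are at most $n+1$ ways to divide the remaining cardinality between them.

Thus $Q_k$ is the convex hull of at most $(n+1)^2$ translated Minkowski sums, and

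$$\beta(\ell)\le2(n+1)^2\,\beta(\lfloor\ell/2\rfloor).$$

The bound follows by induction. ∎

**Theorem 2.** *For fixed rational $\gamma\ge1$, problem $(*)$ on a tree with $\ell$ leaves can be solved in time $n^{O(\log\ell)}L^{O(1)}$. In particular, it can be solved in time $L^{O(\log L)}$.*

**Proof.** Let $v$ be a node with sons $v_1,v_2,\dots$, and let $T(v_i)$ be the full subtree rooted at $v_i$. Let $T(v,i)$ consist of $v$ and $T(v_1),\dots,T(v_i)$. For $h\ge1$ and $i\ge1$,

$$Q_h(T(v,i))=\operatorname{conv}\bigcup_{h'=1}^{h}\Big(Q_{h'}(T(v,i-1))+Q_{h-h'}(T(v_i))\Big).$$

We evaluate this recursion from the leaves to the root, storing one ideal with each vertex. Lemma 3 applies to all $O(n^2)$ polygons that occur. Their coordinates are sums of input weights and hence have polynomial length. So $Q_k(T)$ is obtained within the stated time.

For every $c>0$, the set of positive pairs $(r,s)$ with $r^\gamma\le cs$ is convex. A best vertex of $Q_k(T)$ therefore solves $(*)$. ∎

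We can now describe how the complexity depends on the exponent.

**Corollary 3.** *Let $\gamma>0$ be a fixed rational number.*

(a) *If $\gamma<1$, then SUBTREE($\gamma$) is NP-complete.*

(b) *If $\gamma=1$, it is polynomial (Faigle and Kern 1994, Corollary 1).*

(c) *If $\gamma>1$ and ETH holds, it is neither polynomial nor NP-hard.*

**Proof.** For (a), we start from the NP-complete version of SUBSET SUM that asks whether exactly $k-1$ of the positive integers $z_1,\dots,z_p$ add up to a given positive integer $z$. Take a star with $r=1/(z+1)$ at the root and $r=z_i/(z+1)$ at leaf $i$. Put $s=\gamma r$ at the leaves and $s=\gamma r+1-\gamma$ at the root. Then

$$s(I)=\gamma\,r(I)+1-\gamma\ \ge\ r(I)^\gamma .$$

By strict concavity, equality holds exactly when $r(I)=1$, that is, when the chosen integers add up to $z$.

In (c), Theorem 1 excludes a polynomial algorithm. If the problem were NP-hard, Theorem 2 would decide 3-CNF satisfiability in quasi-polynomial time, again contradicting ETH. ∎

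## 4. REMARKS AND OPEN PROBLEMS

Our lower bound concerns exact optimization, and the weights in (5) are given to high precision. Approximation is easy, as is usual for objectives that depend on few linear forms (cf. Goyal and Ravi 2013).

To see this, let $\gamma>1$ and $0<\varepsilon<1$. Let $I^*$ be optimal, and put $q^*=r(I^*)/(\gamma s(I^*))$. Suppose that $(1-\varepsilon)q^*\le q\le q^*$ and that the $k$-ideal $I$ maximizes $r(I)-q\,s(I)$. Then $x=r(I)/r(I^*)$ and $y=s(I)/s(I^*)$ satisfy

$$x\ge(1-\varepsilon)\Big(1-\frac1\gamma+\frac y\gamma\Big)\ge(1-\varepsilon)\,y^{1/\gamma}.$$

So $I$ is within a factor $(1-\varepsilon)^\gamma$ of the optimum. A geometric sequence of $O(L/\varepsilon)$ values contains a suitable $q$, and each value is handled by Theorem 3 of Faigle and Kern.

Our upper and lower bounds do not match. For trees with $\ell$ leaves and $\gamma>1$, the best exponent of the running time lies, under ETH, between $\Omega(\log\log\ell)$ and $O(\log\ell)$. The same gap exists unconditionally for the number of vertices of $Q_k(T)$. What is the correct order? The double logarithm comes from the doubling of the piece lengths in Lemma 1. Can it be avoided? In the other direction, can test construction on arbitrary rooted trees be carried out in time $L^{o(\log L)}$?
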